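# The price of double protection for a robust marginal location under symmetric heteroscedastic errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the centre of symmetry of a response that is missing at random, when a fraction $\alpha$ of the sample is arbitrary. Two fixed working functions are given, one for the regression and one for the propensity. One of them is correct, and no smoothness is assumed. The regression errors are conditionally symmetric but may be heteroscedastic.

If we know which function is correct, a median has error $O(n^{-1/2}+\alpha)$. We show that this rate is lost if we do not. Suppose that the errors are sub-Gaussian and that the centred regression values have a known, regular, symmetric unimodal density $f$, with a matching tail bound when the regression is wrong. Then an explicit estimator attains the rate

$$\inf_{M\ge1}\Big\{f(M)+\alpha M+\Big(\frac1n\int\min(z^2,M^2)f(z)\,dz\Big)^{1/2}\Big\}.$$

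For a linear working regression and a constant working propensity, this rate is minimax, even for normal errors whose variance takes two arbitrarily close values. It is $n^{-1/2}+\alpha\sqrt{\log(1/\alpha)}$ for normal $f$ and $n^{-2/5}+\alpha^{2/3}$ for Cauchy $f$. In the same working model, if the tail conditions are dropped and $\log f$ is Lipschitz, no estimator is uniformly consistent. In that case a doubly protected functional of the working values and the observed responses exists if and only if $f$ has a first moment.

*AMS Subject Classification:* Primary 62F35, Secondary 62C20, 62D10.

*Key words and phrases:* Double Protection, Heteroscedasticity, $M$-location Functionals, Minimax Lower Bounds, Missing at Random.

## 1 Introduction

When some responses are missing, the location of their marginal distribution can be recovered with the help of covariates. Suppose that the responses $y_i\in\mathbb R$ and the covariates $\mathbf x_i\in\mathbb R^d$, $t_i\in[0,1]$ satisfy

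$$y_i=m(\mathbf x_i,t_i)+\epsilon_i,\qquad 1\le i\le n,\tag{1}$$

and that $y_i$ is observed with probability $p(\mathbf x_i,t_i)$, called the propensity. The mean of the response can be estimated consistently as soon as one of $m$ and $p$ is correctly specified, without knowing which. This is the double protection of Scharfstein, Rotnitzky and Robins (1999). It needs no model for the variance or the shape of the errors.

Bianco, Boente, González-Manteiga and Pérez-González (2008) replaced the mean by a robust location and took $m$ partially linear. They assumed that the errors and the regression values are symmetric, so that $y_i$ and $m(\mathbf x_i,t_i)$ have a common centre $\theta$. Their *weighted simplified* $M$-estimator then needs only $p$, and their *averaged* $M$-estimator needs only $m$. In their Section 4.1 they tried several ways of combining the two protections. They identified the nonlinearity of the score as the obstacle and left the question unsettled.

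Later work obtained double protection by modelling more than $m$. The quantile estimators of Zhang *et al.* (2012) and Díaz (2017) use the conditional distribution of the response. Cantoni and de Luna (2018) model the conditional expectation of the bounded score. Molina, Sued, Valdora and Yohai (2017) come closest to the original question. They extend the convolution method of Sued and Yohai (2013) and leave the error law unspecified, but require the errors to be independent of the covariates. Bianco *et al.* (2020) give an augmented estimator that also allows missing covariates. We know of no result on what can be achieved for a robust location when, as for the mean, only the regression function is trusted.

This paper answers that question for conditionally symmetric errors and fixed working functions. Heteroscedasticity does no harm to either single protection. We show that an arbitrarily small amount of it makes their combination strictly harder. Under the tail and regularity conditions of Sections 2 and 3, we find the exact rate in a linear working model. There, root-$n$ estimation is possible if and only if the regression values have finite variance, and the maximal bias is never linear in the amount of contamination. Without the tail conditions, double protection can be impossible. We also confirm the difficulty noticed by Bianco *et al.* (2008) for i.i.d. errors: no fixed bounded estimating function with slope bounded away from zero is doubly protected.

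Several tools are borrowed. Robins and Rotnitzky (2001) discuss in general terms when doubly protected estimators exist. Hiding a variable in a rough function of a covariate follows Robins and Ritov (1997). The two-point argument for contamination goes back to Huber (1964); see also Chen, Gao and Ren (2018). Scores with a growing tuning constant are standard for heavy-tailed means (Catoni, 2012). Our nonexistence example uses a theorem of Rubin and Sellke (1986), which extends an example of Chen and Shepp (1983).

Section 2 describes the models and the estimator. The results are stated and discussed in Section 3, and Section 4 reviews their scope. All proofs are in the Appendix.

## 2 Framework and proposal

Let $P$ be the law of $(Y,\mathbf X,T,\delta)$, where $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. An observation is $O=(\mathbf X,T,\delta,\delta Y)$. Fix $0<A\le 1/4$. We always assume that

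$$P(\delta=1\mid Y,\mathbf X,T)=p(\mathbf X,T)\ge A.\tag{2}$$

The working functions $m^\star$ and $p^\star$ are fixed and known, with $A\le p^\star\le1$. They play the role of the limits of the fitted models. We write $Z=m^\star(\mathbf X,T)$.

### 2.1 The two protections

Let $f$ be an even density and put

$$V(M)=\int\min(z^2,M^2)f(z)\,dz .$$

Fix a constant $K\ge K_0$, where $K_0$ is sufficiently large and depends only on $f$. We consider laws under which $Y$ is symmetric about a point $\theta=\theta(P)$ and

$$P(|Y-\theta|\le u)\ge u/K,\qquad 0\le u\le 1.\tag{3}$$

Among them we distinguish two models.

- $\mathcal Q_p$ (*correct propensity*): $p=p^\star$.
- $\mathcal Q_m$ (*correct regression*): $Z-\theta$ has density $f$, and $\epsilon=Y-Z$ is symmetric about zero conditionally on $(\mathbf X,T)$.

Each has a submodel with controlled tails.

- $\mathcal P_p$ consists of the laws in $\mathcal Q_p$ such that
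$$E\min\{(Y-\theta)^2,M^2\}+E\min\{(Z-\theta)^2,M^2\}\le K\,V(M),\qquad M\ge1.\tag{4}$$
- $\mathcal P_m$ consists of the laws in $\mathcal Q_m$ such that $P(|\epsilon|>u\mid\mathbf X,T)\le2e^{-u^2/4}$ for all $u>0$.

In $\mathcal P_m$ we have $E\epsilon^2\le8$. The left side of (4) is then at most $3V(M)+16$, so (4) holds there too.

The sample consists of $n$ independent observations from $(1-\alpha)P_O+\alpha H$. Here $P_O$ is the law of $O$, $H$ is arbitrary and $0\le\alpha\le1/2$. The *minimax error* $R_{n,\alpha}(\mathcal P)$ of a model $\mathcal P$ is the infimum of those $u>0$ for which some estimator satisfies

$$\Pr\big(|\widehat\theta-\theta(P)|>u\big)\le1/4\qquad\text{for all }P\in\mathcal P\text{ and all }H.$$

We call the law of $(Z,p^\star(\mathbf X,T),\delta,\delta Y)$ the *reduced law* of $P$. Once the working functions are fixed, the location estimators of Bianco *et al.* (2008) use the data only through this vector. A *doubly protected functional* is a map that sends the reduced law of $P$ to $\theta(P)$ for every $P\in\mathcal Q_p\cup\mathcal Q_m$.

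### 2.2 Estimation of the marginal location

Let $\psi_M(z)=\max\{-M,\min(z,M)\}$ be Huber's score and let $b(M)=f(M/2)+e^{-M^2/16}$. The weighted imputed estimating function of Bianco *et al.* (2008), with this score, is

$$\Psi_M(O,a)=\psi_M(Z-a)+\frac{\delta}{p^\star(\mathbf X,T)}\big\{\psi_M(Y-a)-\psi_M(Z-a)\big\}.$$

We use it only to choose between two singly protected estimators. Split the sample into two halves.

- **Step 1.** On the first half, compute a weighted median $\widehat\theta_{\rm S}$ of the observed responses, with weights $1/p^\star$. Set $\widehat\theta_{\rm S}=0$ if no response is observed. Compute also a median $\widehat\theta_{\rm MA}$ of the values of $Z$. If the two agree, return their common value.
- **Step 2.** Otherwise, let $a$ be their midpoint and $D$ their distance. Put
$$M(D)=\min\Big\{M\ge1: b(M)\le \frac{AD}{64K}\Big\},\qquad \widehat M=M(D)+D.$$
- **Step 3.** Average $\Psi_{\widehat M}(O,a)$ over the second half. Return the larger of the two medians if this average is positive, and the smaller one otherwise.

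We denote the result by $\widehat\theta_{\rm DP}$. It depends on $f$, $A$ and $K$, but not on $\alpha$.

## 3 Main results

We use the following conditions.

**A1** $f$ is even, Lipschitz and nonincreasing on $[0,\infty)$, and $f(z)\ge c_1e^{-c_2z^2}$ for some $c_1,c_2>0$.

**A2** Either $\int z^2f(z)\,dz<\infty$, or $f$ is continuously differentiable for large $z$ and $-zf'(z)/f(z)\to1+\nu$ as $z\to\infty$, for some $\nu>0$.

**A3** $\log f$ is Lipschitz.

**A4** The covariate $X$ is real, $m^\star(x,t)=x$ and $p^\star\equiv1/2$.

The normal, Laplace, logistic and Student densities satisfy **A1** and **A2**. All but the normal satisfy **A3**. Condition **A4** is needed only for the negative results.

Constants $c,C>0$ may depend on $f$, $A$, $K$ and on the number $\eta$ below, and may change from line to line. Define

$$r_{n,\alpha}=\inf_{M\ge1}\Big\{f(M)+\alpha M+\sqrt{V(M)/n}\Big\}.$$

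**Theorem 3.1.** *Under **A1**, the following hold for $n\ge2$, $0<u\le1$ and every $H$.*

*a) On $\mathcal Q_p$, $\Pr(|\widehat\theta_{\rm S}-\theta|>u)\le C(n^{-1/2}+\alpha)/u$. The same bound holds for $\widehat\theta_{\rm MA}$ on $\mathcal Q_m$.*

*b) On $\mathcal P_p\cup\mathcal P_m$, $\Pr(|\widehat\theta_{\rm DP}-\theta|>u)\le C\,r_{n,\alpha}/u$.*

The matching lower bound already holds in a small normal submodel. For $0<\eta\le1/2$, let $\mathcal N_\eta$ consist of the laws in $\mathcal P_p\cup\mathcal P_m$ for which

$$Y=m(X,T)+\sigma(T)N,\qquad \sigma^2(t)\in\{1,1+\eta\},\qquad |p-1/2|\le\eta,$$

where $X$, $T$ and $N$ are independent, $T$ is uniform, $N$ is standard normal and $m(X,T)$ is symmetric about $\theta$.

**Theorem 3.2.** *Let **A1**, **A2** and **A4** hold and fix $0<\eta\le1/2$. There are $c,\alpha_0,n_0>0$ such that, for $n\ge n_0$ and $0\le\alpha\le\alpha_0$,*

$$R_{n,\alpha}(\mathcal N_\eta)\ge c\,r_{n,\alpha}.$$

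**Corollary 3.1.** *Let **A1**, **A2** and **A4** hold, and write $R_{n,\alpha}=R_{n,\alpha}(\mathcal P_p\cup\mathcal P_m)$. Then $R_{n,\alpha}\asymp r_{n,\alpha}$ for large $n$ and small $\alpha$. In particular:*

*a) $R_{n,0}=O(n^{-1/2})$ if and only if $\int z^2f(z)\,dz<\infty$.*

*b) $\alpha^{-1}\liminf_{n}R_{n,\alpha}\to\infty$ as $\alpha\to0$.*

*c) The order of $R_{n,\alpha}$ for the usual densities is as follows.*

| $f$ | Order of $R_{n,\alpha}$ |
|---|---|
| Normal | $n^{-1/2}+\alpha\sqrt{\log(1/\alpha)}$ |
| Laplace or logistic | $n^{-1/2}+\alpha\log(1/\alpha)$ |
| Student, $\nu>2$ | $n^{-1/2}+\alpha^{(\nu+1)/(\nu+2)}$ |
| Student, $\nu=2$ | $\sqrt{(\log n)/n}+\alpha^{3/4}$ |
| Student, $0<\nu<2$ | $n^{-(\nu+1)/(\nu+4)}+\alpha^{(\nu+1)/(\nu+2)}$ |

One aim of robust estimation is to dispense with moment conditions on the errors. By Theorem 3.1a), either single protection achieves this. The next result shows what happens when both are required.

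**Theorem 3.3.** *Let **A1**, **A3** and **A4** hold.*

*a) There is $c>0$ such that $R_{n,0}(\mathcal Q_p\cup\mathcal Q_m)\ge c$ for every $n$.*

*b) A doubly protected functional exists if and only if $\int|z|f(z)\,dz<\infty$.*

Finally we return to i.i.d. errors. Let $\mathcal H$ consist of the laws in $\mathcal N_\eta$ with constant $\sigma$.

**Proposition 3.1.** *Let **A1** and **A4** hold. There are no bounded measurable function $\Psi$ and constant $c_0>0$ such that, for every $P\in\mathcal H$ and with $\theta=\theta(P)$,*

$$E_P\Psi(O,\theta)=0\qquad\text{and}\qquad E_P\Psi(O,a)\ge c_0(\theta-a)\quad\text{for }\theta-c_0\le a\le\theta .$$

### 3.1 Some comments

The three terms of $r_{n,\alpha}$ have a simple meaning. Huber's score is linear except at $\pm M$, so a symmetric error biases it only when $Z-\theta$ is near these points. This costs about $f(M)$. Outliers cost $\alpha M$, and sampling costs $\sqrt{V(M)/n}$. Theorem 3.2 says that no estimator of any form escapes this trade-off.

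The lower bound rests on a selection effect. Suppose that the units with the larger error variance are observed slightly more often on one side of the centre, and slightly less often on the other. The regression function of the observed units on $x$ does not change. Nevertheless, the bulk of the observed responses moves by some amount $\theta$. The discrepancy from an exact translation can be spread over an interval of length of order $M$, where its mass is only $O(\theta/M)$.

The same example shows that the independence assumed by Molina *et al.* (2017) cannot simply be dropped. Under the law $P_0$ used in (11) below, the working regression is correct and the centre is $0$. Moreover, $\delta$ is independent of $X$ and has mean $p^\star$. Every bounded augmentation term built from $x$ alone therefore has mean zero, and the augmented distribution function estimates the law of the observed responses. By (3) and (11), the median of that law exceeds $\theta/2>0$ when $M$ is large. Proposition 3.1 does not conflict with their positive result, because they estimate the error law and so do not use a fixed estimating function.

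## 4 Final comments

For the mean, a correct regression function is all that the outcome model has to supply. For a robust estimator of the centre of symmetry, it suffices for single protection, but in the models studied here it gives double protection only at the price in Corollary 3.1. Recovering the rate $n^{-1/2}+\alpha$ requires more information, for instance on how the error law depends on the covariates.

Three restrictions should be kept in mind. First, the working functions are fixed and $f$ is known. This favours the statistician in the lower bounds, but the upper bound does not include the cost of estimating them. Second, the minimax bounds allow arbitrarily rough dependence on $t$. They do not exclude pointwise consistency of fully nonparametric estimators, or better rates under uniform smoothness. Roughness is not needed against procedures based on the reduced vector. Third, the rates are sharp only up to constants, and the constant in Theorem 3.2 depends on $\eta$.

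## 5 Appendix

Section 5.1 proves the upper bounds, Section 5.2 prepares the lower bounds, and Sections 5.3 and 5.4 prove them. We write $g_\theta=g(\cdot-\theta)$, $\varphi_v$ for the $N(0,v)$ density, $\Delta_0$ for the point mass at zero and ${\rm TV}$ for the total variation distance. Note that **A1** gives $|z|f(z)\le1/2$.

### 5.1 Upper bounds

Let $\overline G$ be the average of a bounded function $G(O)$ over one half of the sample. Each observation is a clean one that has been replaced with probability $\alpha$. Hence

$$E|\overline G-E_PG|\le C\,(E_PG^2/n)^{1/2}+2\alpha\|G\|_\infty .\tag{5}$$

PROOF OF THEOREM 3.1. a) Take $G=(\delta/p^\star)\{I(Y>\theta+u)-I(Y\le\theta+u)\}$. If $\widehat\theta_{\rm S}>\theta+u$, then $\overline G\ge0$. On $\mathcal Q_p$ we have $E_PG=-P(|Y-\theta|\le u)\le-u/K$. The bound for this tail follows from (5) and Markov's inequality, and the other tail is symmetric. For $\widehat\theta_{\rm MA}$, use $Z$ with unit weights and $P(|Z-\theta|\le u)\ge2uf(1)\ge u/K$.

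b) Write $r=r_{n,\alpha}$ and note that $n^{-1/2}+\alpha\le Cr$. We may assume $u\ge C_1r$ for a large constant $C_1$, since otherwise the claim is trivial.

Call $\widehat\theta_{\rm S}$ the valid median if $P\in\mathcal P_p$, and $\widehat\theta_{\rm MA}$ otherwise. By a), the valid median is within $u/8$ of $\theta$, except with probability $Cr/u$. Condition on a first half for which this holds. If $D\le u/2$, both medians are within $u$ of $\theta$, so suppose that $D>u/2$. Then

$$D/4\le|\theta-a|\le3D/4,$$

and the valid median lies on the same side of $a$ as $\theta$. We treat the case $\theta>a$, the other being symmetric. It is enough to show that the average in Step 3 is positive, except with probability $Cr/u$.

Let $U$ be symmetric about zero with $P(|U|\le1)\ge1/K$. Since $\widehat M\ge1+\theta-a$ and $\psi_{\widehat M}$ is nondecreasing,

$$E\psi_{\widehat M}(U+\theta-a)=E\{\psi_{\widehat M}(U+\theta-a)-\psi_{\widehat M}(U)\}\ge\frac{\theta-a}{K}\ge\frac D{4K}.\tag{6}$$

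On $\mathcal P_p$, $E_P\Psi_{\widehat M}(O,a)$ equals the left side of (6) with $U=Y-\theta$. On $\mathcal P_m$, it equals the left side of (6) with $U=Z-\theta$, plus

$$\beta=E\Big[\frac p{p^\star}\big\{\psi_{\widehat M}(Z-a+\epsilon)-\psi_{\widehat M}(Z-a)\big\}\Big].$$

From $\psi_M(z)=(|z+M|-|z-M|)/2$ we get

$$\Big|\frac{\psi_M(z+e)+\psi_M(z-e)}2-\psi_M(z)\Big|\le\frac12\sum_\pm\big(|e|-|z\pm M|\big)_+ .$$

Put $J(s)=\int_s^\infty2e^{-y^2/4}dy$. Then $E\{(|\epsilon|-s)_+\mid\mathbf X,T\}\le J(s)\le8e^{-s^2/4}$ for $s\ge0$, and $\int_{\mathbb R}J(|s|)\,ds=8$. The points $z_\pm=a-\theta\pm\widehat M$ satisfy $|z_\pm|\ge M(D)$. Use the conditional symmetry of $\epsilon$, and split the integrals below according to whether $|z-z_\pm|\le M(D)/2$. This gives

$$|\beta|\le\frac1{2A}\sum_\pm\int J(|z-z_\pm|)f(z)\,dz\le\frac8A\,b(M(D))\le\frac D{8K}.$$

Thus $E_P\Psi_{\widehat M}(O,a)\ge D/(8K)$ in both models.

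Now choose $M\ge1$ with $f(M)+\alpha M+\sqrt{V(M)/n}\le2r$, and let $c_3=\max(2,4\sqrt{c_2})$. By **A1**, $b(c_3M)\le(1+1/c_1)f(M)$. Since $D>C_1r/2$, a large $C_1$ ensures that $M(D)\le c_3M$. Therefore

$$\widehat M\le c_3M+D,\qquad V(\widehat M)^{1/2}\le c_3V(M)^{1/2}+D.$$

By (4), the function $G=\Psi_{\widehat M}(\cdot,a)$ satisfies $(E_PG^2)^{1/2}\le C\{V(M)^{1/2}+D\}$. Also $\|G\|_\infty\le C(M+D)$. By (5) and Markov's inequality,

$$\Pr(\overline G\le0)\le\frac CD\Big\{\frac{V(M)^{1/2}+D}{\sqrt n}+\alpha(M+D)\Big\}\le C\Big(\frac rD+r\Big)\le\frac{Cr}u.\qquad\square$$

### 5.2 Reduction to two laws

From now on **A4** holds, so the reduced law is that of $(X,\delta,\delta Y)$. In all the laws constructed below, $T$ is uniform and independent of $X$.

A *rearrangement* of such a law replaces the conditional law of $(Y,\delta)$ at $(x,t)$ by that at $(x,\pi(t))$, where $\pi:[0,1]\to[0,1]$ preserves Lebesgue measure. It does not change $\theta$ or the reduced law, and it preserves membership in each of our models.

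**Lemma 5.1.** *Let $P_0$ and $P_1$ have centres $0$ and $\theta>0$ and reduced laws $L_0$ and $L_1$. Let $\mathcal P$ contain all their rearrangements. If ${\rm TV}(L_0,L_1)\le\alpha$ or ${\rm TV}(L_0^n,L_1^n)\le1/4$, then $R_{n,\alpha}(\mathcal P)\ge\theta/2$.*

PROOF. In the second case, leave the sample uncontaminated. In the first case we may suppose $\alpha>0$. Contaminate $P_j$ by the law $H_j$ defined by

$$\alpha H_j=(1-\alpha)(L_{1-j}-L_j)_++\{\alpha-(1-\alpha){\rm TV}(L_0,L_1)\}L_0,$$

together with an independent uniform $T$. The two contaminated reduced laws then coincide.

Consider first the ideal experiment in which the $t_i$ are uniform and independent of the reduced observations. In either case, for $u<\theta/2$, the two probabilities that an estimator errs by more than $u$ add up to at least $3/4$.

Now divide $[0,1]$ into $\ell$ equal cells. On the $j$-th cell let $\pi(t)=\ell t+\xi_j \bmod 1$, where the $\xi_j$ are independent and uniform. Every realization of $\pi$ preserves Lebesgue measure. Given that the $t_i$ lie in distinct cells, the $\pi(t_i)$ are independent and uniform, whatever the values of the $t_i$. Hence the sample law, averaged over $\pi$, is within $n^2/(2\ell)$ of the ideal one in total variation. For $\ell>4n^2$, some rearrangement of $P_0$ or $P_1$ has error probability above $1/4$. $\square$

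We now describe the laws to which the lemma is applied. Let $\Gamma$ be the law of a pair $(X,Y^\circ)$. Denote by $L_\Gamma$ the law of $(X,\delta,\delta(Y^\circ+N))$, where the pair, $\delta\sim{\rm Bernoulli}(1/2)$ and $N\sim N(0,1)$ are independent. The map $\Gamma\mapsto L_\Gamma$ is given by a Markov kernel, so it contracts total variation and the $\chi^2$ divergence. The law $L_\Gamma$ arises as a reduced law in two ways.

- **(I) Correct propensity.** Let $X$ have the first marginal of $\Gamma$, and let $m(x,\cdot)$ be the quantile function of $Y^\circ$ given $X=x$. Take $Y=m(X,T)+N$ and $p\equiv1/2$.
- **(II) Correct regression.** Let $X\sim f$ and $Y=X+e+N$, where $e$ is conditionally symmetric given $(X,T)$ and $N$ is independent of $(X,T,e)$. Take $p=(1+\rho)/2$, where $|\rho|\le\eta$ and $\int_0^1\rho(x,t)\,dt=0$. Then $\delta$ is Bernoulli$(1/2)$ and independent of $X$. The reduced law is therefore $L_\Gamma$, where $\Gamma$ is the law of $(X,X+e)$ under the probability $\{1+\rho(X,T)\}\,dP$.

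Our main instance of (II) is the following. Let $v>0$ and let $w$ be a function with $|w|\le\eta f$. For $t>1/2$ take $e\sim N(0,v)$ and $\rho=w(x)/f(x)$. For $t\le1/2$ take $e=0$ and $\rho=-w(x)/f(x)$. Call this law $P_0$, and put

$$k=\tfrac12(\varphi_v+\Delta_0),\qquad\kappa=\tfrac12(\varphi_v-\Delta_0),\qquad h=k*f.$$

Under $P_0$, $Y$ has the even density $h*\varphi_1$. The second marginal of the corresponding $\Gamma$ has density

$$q=h+\kappa*w\ge h/2 .$$

**Lemma 5.2.** *Let **A1** hold and $0<\theta\le1$. Then $P_0\in\mathcal Q_m$. Each of the following bounds is satisfied by some $P_1\in\mathcal Q_p$ of type (I) with centre $\theta$:*

*a) ${\rm TV}(L_0,L_1)\le\|q-h_\theta\|_1$;*

*b) $\chi^2(L_1,L_0)\le2\int(q-h_\theta)^2/h$, provided that **A3** holds.*

*If $v=\eta$, all these laws belong to $\mathcal N_\eta$.*

PROOF. For a), let $(X,Y^\circ)\sim\Gamma$ and couple $Y^\circ$ maximally with a variable $Y'$ of density $h_\theta$. Let $\Gamma'$ be the law of $(X,Y')$. For b), put $d\Gamma'=(h_\theta/q)(y^\circ)\,d\Gamma$. In both cases obtain $P_1$ from $\Gamma'$ by (I). The bounds follow by contraction.

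Under $P_1$, $m(X,T)$ has density $h_\theta$, and $Y-\theta$ has the same law as $Y$ under $P_0$. The density of this law is at least $f*\varphi_1/2$, which gives (3) for both $P_0$ and $P_1$.

If $v=\eta$, the error variance under $P_0$ is at most $2$, so $P_0\in\mathcal P_m$. Under $P_1$, the density of $X$ equals $f$ in a). In b) it is at most $2\sup(f_\theta/f)\,f$, and this supremum is bounded by a constant depending only on $f$. Hence the left side of (4) is at most such a constant times $V(M)+1$, and $P_1\in\mathcal P_p$. $\square$

### 5.3 Lower bounds for normal errors

PROOF OF THEOREM 3.2. Put

$$r'=\inf_{M\ge1}\{f(M)+\alpha M\},\qquad r''=\inf_{M\ge1}\{f(M)+\sqrt{V(M)/n}\}.$$

Taking the smaller of two near-minimizers shows that

$$\max(r',r'')\le r_{n,\alpha}\le r'+r''.\tag{7}$$

It is therefore enough to obtain the lower bounds $cr'$ and $cr''$ separately. We take $v=\eta$.

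*Construction of the propensity.* Let $M\ge1$ and $0<\theta\le1$. Write $f=f^{\rm in}+f^{\rm out}$, where $f^{\rm out}=\min\{f,f(M)\}$. Then $f^{\rm in}$ vanishes outside $[-M,M]$ and has mass $\mu\le1$.

Let $\omega$ be either $I_{[-M,M]}$ or $fI_{[-M,M]}$, and define

$$d(z)=-\theta\mu\,\frac{z\,\omega(z)}{\int y^2\omega(y)\,dy},\qquad G(z)=\frac12\int|z-y|\,\big(f^{\rm in}_\theta-f^{\rm in}+d\big)(y)\,dy .$$

The function $G''=f^{\rm in}_\theta-f^{\rm in}+d$ has zero integral and zero first moment. Hence $G$ vanishes outside $[-2M,2M]$. Since $\int d=0$ and $\int|y\,d(y)|\,dy=\theta\mu$, we have $|G|\le\theta$. The Lipschitz property of $f$ and the bound $|z|f(z)\le1/2$ give $|G''|\le C\theta$ for both choices of $\omega$.

Write $s=\eta\xi^2/2$. The function $\xi\mapsto s/(e^s-1)$ is a real, even Schwartz function, so it is the Fourier transform of a real Schwartz function $B$. Put

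$$W=\frac4\eta\,B*G-G''.$$

The Fourier transforms satisfy

$$\widehat W=\xi^2\,\frac{1+e^{-s}}{1-e^{-s}}\,\widehat G,\qquad\widehat\kappa=-\frac{1-e^{-s}}2,\qquad\widehat k=\frac{1+e^{-s}}2 .$$

Therefore $\kappa*W=k*G''$, which yields the identity

$$h+\kappa*W-h_\theta=k*\big(f^{\rm out}-f^{\rm out}_\theta+d\big).\tag{8}$$

If $|z|>4M$, then $|W(z)|\le(4\theta/\eta)\int_{|y|\ge|z|/2}|B(y)|\,dy$. Thus, for every $j$ and with constants free of $M$ and $\theta$,

$$\|W\|_\infty\le C\theta,\qquad|W(z)|\le C_j\,\theta\,|z|^{-j}\quad\text{for }|z|>4M.\tag{9}$$

We shall always choose

$$\theta=c\,f(4M)\tag{10}$$

with $c$ sufficiently small.

*The bound $cr'$.* Take $\omega=I_{[-M,M]}$ and $w=WI_{[-4M,4M]}$. By (9) and (10), $|w|\le\eta f$. Furthermore,

$$\|W-w\|_1\le\frac{C\theta}M,\qquad\|d\|_1\le\frac{3\theta}{2M},\qquad\|f^{\rm out}-f^{\rm out}_\theta\|_1\le2\theta f(M)\le\frac\theta M .$$

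By (8) and Lemma 5.2a),

$${\rm TV}(L_0,L_1)\le\|q-h_\theta\|_1\le C\theta/M.\tag{11}$$

If $\alpha=0$, then $r'=0$ and there is nothing to prove. If $0<\alpha\le f(4)$, choose $M\ge1$ with $f(4M)=\alpha M$. For small $c$, the right side of (11) is at most $\alpha$. Lemma 5.1 then gives $R_{n,\alpha}(\mathcal N_\eta)\ge c\alpha M/2$, while $r'\le f(4M)+4\alpha M=5\alpha M$.

*The bound $cr''$.* We use the standard inequality

$$4\,{\rm TV}(L_0^n,L_1^n)^2\le\{1+\chi^2(L_1,L_0)\}^n-1 .$$

It shows that Lemma 5.1 applies whenever $\chi^2(L_1,L_0)\le1/(5n)$.

If $f$ has finite variance, then $r''\le Cn^{-1/2}$. Compare $Y=X+N$ with $Y=X+\theta+N$, both with $X\sim f$ and $p\equiv1/2$. These laws are in $\mathcal N_\eta$, and $\chi^2(L_1,L_0)=(e^{\theta^2}-1)/2$. So a shift of size $cn^{-1/2}$ gives the bound.

Otherwise the second alternative of **A2** holds. Together with **A1**, it gives

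$$|f'(z)|\le\frac{Cf(z)}{1+|z|}\ \text{ a.e.},\qquad\int_M^\infty f\le CMf(M)\ \text{ for }M\ge1.\tag{12}$$

The first inequality implies **A3**. It also implies that, for some fixed $j$, $f(z)\ge f(4M)|z|^{-j}$ whenever $|z|>4M$. The second inequality, with $\int_{-M}^Mz^2f\ge2M^3f(M)/3$, gives $V(M)\le C\int_{-M}^Mz^2f$.

Take $\omega=fI_{[-M,M]}$ and $w=W$. By (9), (10) and the lower bound on $f$ just obtained, $|w|\le\eta f$ on the whole line. Since $f^{\rm out}$ is constant on $[-M,M]$, (12) gives $|f^{\rm out}-f^{\rm out}_\theta|\le C\theta f/M$. Also,

$$\int \frac{d^2}f\le\frac{\theta^2}{\int_{-M}^Mz^2f}\le\frac{C\theta^2}{V(M)}.$$

By the Cauchy–Schwarz inequality, $\int(k*g)^2/(k*f)\le\int g^2/f$ for any $g$. So (8), Lemma 5.2b) and $V(M)\le M^2$ give

$$\chi^2(L_1,L_0)\le C\theta^2\Big\{\frac1{M^2}+\frac1{V(M)}\Big\}\le\frac{C\theta^2}{V(M)}.$$

For large $n$, choose $M\ge1$ with $f(4M)=\sqrt{V(M)/n}$. For small $c$ in (10), the last bound is at most $1/(5n)$. Hence $R_{n,\alpha}(\mathcal N_\eta)\ge cf(4M)/2$. Since $V(4M)\le16V(M)$, we have $r''\le5f(4M)$. $\square$

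PROOF OF COROLLARY 3.1. We have $r_{n,\alpha}\to0$ as $n\to\infty$ and $\alpha\to0$. So Theorems 3.1b) and 3.2 give $R_{n,\alpha}\asymp r_{n,\alpha}$. For every $M_0\ge1$,

$$\sqrt n\,r''\ge\min\{\sqrt nf(M_0),V(M_0)^{1/2}\},\qquad r'/\alpha\ge\min\{f(M_0)/\alpha,M_0\}.$$

Together with (7) and $r''\le(\int z^2f/n)^{1/2}$, these prove a) and b).

For c), minimize in $r'$ and $r''$ separately. For the Student density, $f(M)\asymp M^{-1-\nu}$. The order of $V(M)$ is $1$, $1+\log M$ or $M^{2-\nu}$ according as $\nu>2$, $\nu=2$ or $\nu<2$. $\square$

PROOF OF PROPOSITION 3.1. Suppose that $\Psi$ exists. Take $w$, $P_0$ and $P_1$ as in (11), and let $\lambda$ be the uniform law on $[0,1]$.

Define $P_+$ and $P_-$ by $X\sim f$, $Y=X+\sigma_\pm N$ and $p=(1\pm w/f)/2$, with $\sigma_+^2=1+\eta$ and $\sigma_-^2=1$. Both belong to $\mathcal H$ and have centre $0$. The average of their observed laws is $L_0\otimes\lambda$, so $\int\Psi(\cdot,0)\,d(L_0\otimes\lambda)=0$.

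Likewise, $L_1\otimes\lambda$ is the average of the observed laws of the rearrangements of $P_1$ by $t\mapsto t+\xi \bmod 1$, with $\xi$ uniform. These belong to $\mathcal H$ and have centre $\theta$. For large $M$ we have $\theta\le c_0$, and therefore

$$c_0\theta\le\int\Psi(\cdot,0)\,d(L_1\otimes\lambda)\le C\|\Psi\|_\infty\,\theta/M .$$

This is false for large $M$. $\square$

### 5.4 Errors without tail conditions

PROOF OF THEOREM 3.3. Fix $0<\eta\le1/2$.

a) By **A3**, there is a fixed $\theta\in(0,1]$ for which $w=f-f_\theta$ satisfies $|w|\le\eta f$. For any $v>0$, a direct computation gives $q-h_\theta=\varphi_v*(f-f_\theta)$. The $L^1$ norm of this function is at most $\theta\|\varphi_v'\|_1\le v^{-1/2}$. Take $v=16n^2$. Lemma 5.2a) gives ${\rm TV}(L_0^n,L_1^n)\le1/4$, and Lemma 5.1 gives the bound $\theta/2$.

b) *Existence.* Suppose that $\int|z|f<\infty$. Within $\mathcal Q_p$ the reduced law determines the law of $Y$, and within $\mathcal Q_m$ it determines that of $Z$. It remains to show that if $P\in\mathcal Q_p$ and $P'\in\mathcal Q_m$ have the same reduced law, then their centres $\theta$ and $\theta'$ agree.

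For every $M$,

$$E_{P'}\Psi_M(O,\theta)=E_P\Psi_M(O,\theta)=E_P\psi_M(Y-\theta)=0 .$$

Under $P'$, conditional symmetry lets us replace $\psi_M(Y-\theta)$ in the first expectation by

$$\tfrac12\{\psi_M(\epsilon+Z-\theta)-\psi_M(\epsilon-Z+\theta)\}.$$

This is bounded by $|Z-\theta|$ and tends to $Z-\theta$ as $M\to\infty$. By dominated convergence, $0=E_{P'}(Z-\theta)=\theta'-\theta$.

*Nonexistence.* Suppose that $\int|z|f=\infty$. We use the following theorem of Rubin and Sellke (1986): *if the positive and negative parts of a real random variable both have infinite mean, then it has the law of $U_1+U_2$ for some possibly dependent $U_1,U_2$, each symmetric about zero.*

Consider finite measures $\Lambda$ on pairs $(x,s)\in\mathbb R\times[0,\infty)$. Let $\Lambda^X$ be the first marginal. Let $\Lambda^Y$ be the average of the images of $\Lambda$ under $x+s$ and $x-s$. Isometries of the line act on $\Lambda$ through $x$, and they commute with both operations.

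Let $S_a$ be the reflection about $a$ and $\tau$ the translation by $2\theta$. Then $S_0=\tau^{-1}S_\theta$ and $S_\theta\tau^j=\tau^{-j}S_\theta$. For small $\theta>0$ we construct a probability measure $\Lambda$ such that

$$\Lambda^X=f,\qquad S_\theta\Lambda^Y=\Lambda^Y,\qquad S_0\Lambda\le(1+\eta)\Lambda .\tag{13}$$

Let $L$ be the Lipschitz constant of $\log f$, and put $f_1=f-e^{-2L\theta}f_\theta$. Then

$$(1-e^{-L\theta})f\le f_1\le3L\theta f .$$

If $X_1$ has density proportional to $f_1$, the theorem applies to $2(X_1-\theta)$ and provides $U_1,U_2$. Let $\Lambda_1$ be $\int f_1$ times the law of

$$\Big(\theta+\frac{U_1+U_2}2,\ \frac{|U_1-U_2|}2\Big).$$

Then $\Lambda_1^X=f_1$. The two points $x\pm s$ are $\theta+U_1$ and $\theta+U_2$, so $\Lambda_1^Y$ is symmetric about $\theta$.

Fix $\gamma>0$ with $e^\gamma(1+\gamma)\le1+\eta$, and define

$$\Sigma=\sum_{j\in\mathbb Z}e^{-\gamma|j|}\,\tau^j(\Lambda_1+S_\theta\Lambda_1).$$

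This measure is invariant under $S_\theta$. Moreover,

$$S_0\Sigma=\tau^{-1}\Sigma\le e^\gamma\Sigma,\qquad S_0\Lambda_1=\tau^{-1}S_\theta\Lambda_1\le e^\gamma\Sigma.\tag{14}$$

Its first marginal has density at most

$$3L\theta\,(1+e^{2L\theta})\sum_{j\in\mathbb Z}e^{(2L\theta-\gamma)|j|}\,f,$$

which is $O(\theta)f$ as $\theta\to0$. Hence $f_2=e^{-2L\theta}f_\theta-\gamma^{-1}\Sigma^X$ is symmetric about $\theta$, and $f_2/f\to1$ uniformly as $\theta\to0$. Fix $\theta\in(0,1]$ so small that $f_2\ge f/2$ and $f_2(-x)\le(1+\eta)f_2(x)$. Put

$$\Lambda=\Lambda_1+\gamma^{-1}\Sigma+f_2(x)\,dx\otimes\Delta_0 .$$

The first two properties in (13) hold by construction. The third follows from (14) and the choices of $\gamma$ and $\theta$.

Finally, let $\overline\Lambda=(\Lambda+S_0\Lambda)/2$, whose first marginal is $f$. Using conditional quantiles, choose a function $s(x,t)$ such that $(X,s(X,T))\sim\overline\Lambda$. In construction (II), take $e=\pm s(X,T)$ with an independent fair sign, and

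$$\rho(x,t)=\frac{d\Lambda}{d\overline\Lambda}(x,s(x,t))-1 .$$

The inequality in (13) and its reflection give $|\rho|\le\eta$. Since $\Lambda$ and $\overline\Lambda$ have the same first marginal, $\int_0^1\rho(x,t)\,dt=0$ almost everywhere. The resulting law $P_0$ has centre $0$, because $\overline\Lambda$ is invariant under $S_0$. Its reduced law is $L_\Gamma$, where the second marginal of $\Gamma$ is $\Lambda^Y$.

Construction (I), applied to the same $\Gamma$, gives a law $P_1$ with centre $\theta$. Under both laws the density of $Y$ is at least $f*\varphi_1/2$, so (3) holds. Thus $P_0\in\mathcal Q_m$ and $P_1\in\mathcal Q_p$ have the same reduced law and different centres. $\square$
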